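# A short proof of the optimality conditions for state-constrained induction heating with nonlocal radiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Druet, Klein, Sprekels, Tröltzsch, and Yousept derived first order necessary conditions for a state-constrained control problem in which time-harmonic eddy currents drive a quasi-linear heat equation with nonlocal radiation. This paper gives a shorter proof of their theorem, including existence, uniqueness, regularity, and differentiability of the state. The setting is theirs: $C^1$ material interfaces, separated conductors, piecewise continuous coefficients, a heat conductivity of class $C^1$ in the temperature, and a linearized Slater condition. One logarithmic test function gives uniqueness and positivity of the temperature and injectivity of the linearization. A second test function gives existence. The Biot–Savart operator reduces the electromagnetic regularity to scalar equations. Apart from textbook analysis, only regularity theorems for linear scalar elliptic equations are quoted.

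**Key words.** optimal control, induction heating, eddy currents, nonlocal radiation, maximum principle, state constraints

**AMS subject classifications.** 49K20, 35Q61, 35J62

## 1. Introduction

Furnaces for crystal growth are heated by induced currents, and at their working temperatures the walls of a cavity exchange heat by radiation. Optimal control with such nonlocal interface conditions was first studied for semilinear models [MPT06, MY09]. Druet, Klein, Sprekels, Tröltzsch, and Yousept [DKSTY11] added Maxwell's equations and a temperature-dependent heat conductivity. Their analysis culminates in the first order optimality system [DKSTY11, Theorem 5.5]. We give a simpler proof of that theorem and of the results on which it rests.

**Problem formulation.** The furnace $\Omega\subset\mathbb R^3$ has boundary $\Gamma$ and contains a transparent cavity with boundary $\Sigma$. The temperature $y$ satisfies

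$$
\begin{cases}
-\operatorname{div}(\kappa(x,y)\nabla y)=\tfrac r2|\operatorname{curl}H|^2&\text{in }\Omega,\\
[y]=0,\quad [-\kappa(x,y)\partial_ny]=G(\sigma|y|^3y)&\text{on }\Sigma,\\
\kappa(x,y)\partial_ny+\varepsilon\sigma|y|^3y=\varepsilon\sigma y_0^4&\text{on }\Gamma.
\end{cases}\tag{1.1}
$$

Brackets denote jumps, $r$ is the resistivity, and $G$ is the radiation operator defined in Appendix B. The magnetic field $H$ lives on a domain $O\supset\Omega$, which consists of conductors $O_c$ and nonconductors $O_{nc}$. It solves

$$
\begin{cases}
i\omega\mu H+\operatorname{curl}E=0\ \text{ in }O,\qquad E\times n=0\ \text{ on }\partial O,\\
\operatorname{curl}H=\mathfrak sE+\sum_{j=1}^nu_jv_j\ \text{ in }O_c,\qquad \operatorname{curl}H=0\ \text{ in }O_{nc}.
\end{cases}\tag{1.2}
$$

The fields $v_j$ describe the coils, and the vector $u\in\mathbb R^n$ of voltages is the control.

**Optimal control problem.** The problem is

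$$
\text{minimize}\quad\frac12\int_\Omega|\nabla y-z|^2+\frac\rho2\int_O|H-H_d|^2+\frac\beta2|u|^2\tag{P}
$$

subject to (1.1)–(1.2), $u\in\mathcal U_{ad}:=[u_a,u_b]^n$, and $y_a\le y\le y_b$ in $\Omega$.

Under the assumptions of section 2, we prove that the state exists uniquely, with $H$, $\operatorname{curl}H$, and $\nabla y$ in $L^q$ for some $q>3$, and that it is a $C^1$ function of $u$. We then prove the optimality system at every local solution that satisfies the linearized Slater condition (Theorem 5.3). The proof is simpler than that of [DKSTY11] in three places.

1. *Uniqueness and linearization.* In [DKSTY11] the linearized equation is treated by the level set method of [KL96, CT09], with $\Sigma$ split into three parts. Uniqueness of the state is referred to a second, analogous argument. Here both facts, and the lower bound for $y$, follow from one linear inequality (Lemma 3.4).
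2. *Existence of the temperature.* In [DKSTY11] a bounded solution is taken from the nonlinear theory of [LT01, Dru09]. We construct it directly. A single test with $|y|^3y$ makes the radiation terms admissible data for the linear Hölder estimate, so no truncation or iteration is needed.
3. *Regularity of the fields.* In [DKSTY11] this rests on a gauged space, embedding theorems for vector fields, an $L^q$ decomposition lemma, and a duality argument. We write each of $H$ and $E$ as a Biot–Savart field plus a gradient and apply scalar regularity to the potential.

The individual devices have known sources. The logarithmic test function is classical for local equations; see [GT01, Theorem 10.7] and [Dro02]. Our observation is that with this function the radiation term costs only a constant, while the Robin term supplies the missing coercivity. The use of the order properties of $G$ for comparison comes from [LT01, DKSTY11], and powers of the temperature are familiar test functions for this equation, cf. [Dru09]. The reduction of Maxwell regularity to scalar potentials appears in [Web81, Yin04, Alb18], and for eddy currents in [FFV20]. The Fredholm step in section 4 and the adjoint calculation in section 5 follow [DKSTY11]. The multipliers come from the separation argument of Dubovitskii and Milyutin [DM65].

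Section 2 lists the assumptions. Sections 3, 4, and 5 treat the state equation, its linearization, and the control problem. Appendix A states the linear elliptic estimates that we quote, which are of the same two kinds as those used in [DKSTY11]. Appendix B derives the required properties of $G$.

## 2. General assumptions and notation

### 2.1. Notation

We write $p'=p/(p-1)$ and

$$
L^p_{\rm curl}(O)=\{\psi\in L^p(O;\mathbb C^3):\operatorname{curl}\psi\in L^p\},\qquad
\mathcal H^p=\{\psi\in L^p_{\rm curl}(O):\operatorname{curl}\psi=0\text{ in }O_{nc}\}.
$$

We use the standard fact that, on a bounded Lipschitz domain, elements of $W^{1,p}$ and $L^p_{\rm curl}$ extend to compactly supported elements of the same spaces on $\mathbb R^3$. (Localize and pull back by the reflection across the boundary graph.) Smooth functions are dense in both spaces for $p<\infty$.

For compactly supported $F\in L^2(\mathbb R^3)^3$, the Biot–Savart field is $\mathcal BF=\operatorname{curl}\big((4\pi|x|)^{-1}*F\big)$. Its classical properties are

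$$
\mathcal BF\in L^6(\mathbb R^3)^3,\qquad
\int\mathcal BF_1\cdot F_2=\int F_1\cdot\mathcal BF_2,\qquad
\operatorname{curl}\mathcal BF=F\ \text{ if }\operatorname{div}F=0.\tag{2.1}
$$

### 2.2. Main assumptions on the data

**(A1) Geometry.** The sets $\Omega\subset O\subset\mathbb R^3$ are bounded Lipschitz domains. We have $\overline O=\bigcup_{i=0}^m\overline{O_i}$ with disjoint domains $O_i$, and we put $\Omega_i=O_i\cap\Omega$. The interfaces $O\cap\bigcup_i\partial O_i$ and $\Omega\cap\bigcup_i\partial\Omega_i$ are compact $C^1$ surfaces without boundary, possibly disconnected. The cavity $\Omega_0$ is a domain with $\overline{\Omega_0}\subset\Omega$, and $\Sigma=\partial\Omega_0$. The set $O_c$ is a union of some of the $O_i$, with pairwise disjoint closures, and $O_{nc}$ is the union of the others.

**(A2) Sources and coefficients.** The constants $\omega,\sigma$ are positive. The fields $v_j$ belong to $L^{\bar q}(O)^3$ for some $\bar q>3$ and vanish outside $O_c$. The functions $\mu$ on $O$ and $\mathfrak s$ on $O_c$ lie between positive constants. We set $r=1/\mathfrak s$ in $O_c$ and $r=1$ elsewhere. The emissivity is measurable, with $0<\varepsilon_l\le\varepsilon\le1$ on $\Sigma\cup\Gamma$. Finally, $y_0\in L^\infty(\Gamma)$ and $\theta:=\operatorname{ess\,inf}y_0>0$.

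**(A3) Continuity.** The restrictions of $\mu,\mathfrak s$ to $O_i$ extend continuously to $\overline{O_i}$, and the restriction of $\kappa$ to $\Omega_i\times\mathbb R$ extends continuously to $\overline{\Omega_i}\times\mathbb R$. Moreover, $0<\kappa_l\le\kappa\le\kappa_u$, and $\kappa(x,\cdot)$ is Lipschitz on bounded intervals, uniformly in $x$.

**(A4) Differentiability.** The function $\kappa(x,\cdot)$ is of class $C^1$.

In (P) we take $z\in L^2(\Omega)^3$, $H_d\in L^2(O;\mathbb C^3)$, $\rho\ge0$, $\beta>0$, real numbers $u_a\le u_b$, and $y_a,y_b\in C(\overline\Omega)$.

*Remark 2.1.* These assumptions cover those of [DKSTY11], where all $\partial O_i$ and $\partial\Omega_i$ are of class $C^1$. Indeed, a $C^1$ domain has density $1/2$ at each boundary point. Hence exactly two subdomains meet at an interface point, and they share their boundary near it. Only one subdomain can reach a given point of the outer Lipschitz boundary. This gives the interface condition in (A1).

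We have made explicit two conventions of [DKSTY11]: the bound $\varepsilon\ge\varepsilon_l$ on $\Gamma$, used there in the proof of Theorem 4.3, and the continuity of $y_a,y_b$, which are paired there with Borel measures. We do not need $O$ to be simply connected, $\Omega$ to be convex, or the $v_j$ to be solenoidal.

By (A1), each $O_i$ is a Lipschitz domain bounded by components of the interface and of $\partial O$. With the exponents $q_D>3$ of Proposition A.1, we fix

$$
q=\min\{15/4,\ \bar q,\ q_\Omega,\ q_O,\ q_{O_0},\dots,q_{O_m}\}>3,\qquad
\mathcal Y=W^{1,q}(\Omega),\qquad \mathcal Z=W^{1,q'}(\Omega)^*.
$$

The Sobolev and trace theorems give

$$
\mathcal Y\hookrightarrow C(\overline\Omega)\ \text{compactly},\qquad
L^{q/2}(\Omega)\hookrightarrow\mathcal Z,\qquad
L^{5/2}(\Sigma\cup\Gamma)\hookrightarrow\mathcal Z.\tag{2.2}
$$

The last embedding holds because $q\le15/4$ implies $2q'/(3-q')\ge5/3$. For $F\in\mathcal Z$, the inequality $F\le0$ means that $\langle F,\xi\rangle\le0$ for all $\xi\ge0$.

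## 3. State equation

Define $N:L^{5/2}(\Sigma\cup\Gamma)\to\mathcal Z$, $X:\mathcal Y\to\mathcal Z$, and $g_0\in\mathcal Z$ by

$$
\langle Nv,\xi\rangle=\int_\Sigma(Gv)\,\xi+\int_\Gamma\varepsilon v\xi,\qquad
\langle g_0,\xi\rangle=\int_\Gamma\varepsilon\sigma y_0^4\xi,
$$

$$
\langle X(y),\xi\rangle=\int_\Omega\kappa(\cdot,y)\nabla y\cdot\nabla\xi+\sigma\langle N(|y|^3y),\xi\rangle .
$$

The operator $N$ is bounded by (2.2) and Lemma B.1. The following notion of solution is that of [DKSTY11, Definition 3.1].

**Definition 3.1.** A pair $(H,y)\in\mathcal H^q\times\mathcal Y$ is a *weak solution* of (1.1)–(1.2) if, with $j_g=\sum_ju_jv_j$,

$$
i\omega\int_O\mu H\cdot\overline\psi+\int_Or(\operatorname{curl}H-j_g)\cdot\operatorname{curl}\overline\psi=0\qquad\forall\psi\in\mathcal H^{q'},\tag{3.1}
$$

$$
X(y)=\tfrac r2|\operatorname{curl}H|^2+g_0\quad\text{in }\mathcal Z.\tag{3.2}
$$

**Theorem 3.2.** *Assume (A1)–(A3). For every $u\in\mathbb R^n$ there is exactly one weak solution $(H,y)$. The temperature is continuous on $\overline\Omega$ and satisfies $y\ge\theta>0$.*

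The proof consists of three lemmas.

**Lemma 3.3.** *Equation (3.1) has exactly one solution $H\in\mathcal H^q$.*

*Proof. Step 1: the solution in $\mathcal H^2$.* The sesquilinear form $\mathfrak a$ in (3.1) satisfies

$$
\operatorname{Re}\big[(1-i)\,\mathfrak a(H,H)\big]=\int_O\omega\mu|H|^2+r|\operatorname{curl}H|^2 .
$$

By the Lax–Milgram lemma, exactly one $H\in\mathcal H^2$ satisfies (3.1) for all $\psi\in\mathcal H^2$. This proves uniqueness, since $\mathcal H^q\subset\mathcal H^2\subset\mathcal H^{q'}$. Testing with gradients gives

$$
\int_O\mu H\cdot\nabla\xi=0\qquad\forall\xi\in H^1(O).\tag{3.3}
$$

Thus $\mu H$, extended by zero, is solenoidal in $\mathbb R^3$. The field $A:=-i\omega\mathcal B(\mu H)$ therefore lies in $L^6$ and satisfies $\operatorname{curl}A=-i\omega\mu H$.

*Step 2: $H\in L^q$.* Let $\tilde H\in L^2_{\rm curl}(\mathbb R^3)$ be a compactly supported extension of $H$. By (2.1), $\tilde H-\mathcal B\operatorname{curl}\tilde H$ is curl free in $\mathbb R^3$, hence a gradient. So $H=H^0+\nabla\phi$ in $O$, with $H^0\in L^6$ and $\phi\in H^1(O)$. Now (3.3) is a Neumann problem for $\phi$ with datum $\mu H^0\in L^6$, and Proposition A.1(2) gives $\nabla\phi\in L^q(O)$.

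*Step 3: the electric field.* Choose a ball $U\supset\overline O$ and put $M=U\setminus\overline{O_{nc}}$. This open set is Lipschitz, and up to a null set it is the union of $O_c$ and $U\setminus\overline O$. Define

$$
E=r(\operatorname{curl}H-j_g)\ \text{ in }O_c,\qquad E=0\ \text{ in }U\setminus\overline O .
$$

Let $J\in L^2(M;\mathbb R^3)$ be orthogonal to $\nabla H^1(M)$. Its extension by zero is solenoidal, so $\psi=(\mathcal BJ)|_O$ belongs to $\mathcal H^2$. By (2.1), equation (3.1) for this $\psi$ reads $\int_M(E-A)\cdot J=0$. Since $\nabla H^1(M)$ is closed in $L^2$, we obtain

$$
E=A+\nabla\varphi\ \text{ in }M,\qquad\varphi\in H^1(M).
$$

In $U\setminus\overline O$ we have $\nabla\varphi=-A\in L^6$. Let $\varphi_0\in W^{1,6}(U)$ agree with $\varphi$ there. On a conductor $O_i$, the function $\varphi-\varphi_0$ then vanishes on $\Lambda=\partial O_i\cap\partial O$, which is empty unless the conductor reaches the outer wall. Any $\xi\in H^1(O_i)$ vanishing on $\Lambda$ extends to an element of $H^1_0(O)$ that is zero on the other conductors. Hence

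$$
0=\int_O\operatorname{curl}H\cdot\nabla\xi
=\int_{O_i}\big(\mathfrak s\nabla(\varphi-\varphi_0)+\mathfrak s(A+\nabla\varphi_0)+j_g\big)\cdot\nabla\xi .
$$

Proposition A.1(2) gives $\varphi\in W^{1,q}(M)$. Consequently $E\in L^q(M)$ and $H\in\mathcal H^q$.

*Step 4: test functions in $\mathcal H^{q'}$.* Extend $\varphi$ to $W^{1,q}(U)$ and set $E=A+\nabla\varphi$ in all of $U$. Then $E\in L^q(U)$ vanishes outside $O$, and $\operatorname{curl}E=-i\omega\mu H$ in $U$. Therefore

$$
i\omega\int_O\mu H\cdot\overline\psi+\int_OE\cdot\operatorname{curl}\overline\psi=0
$$

for $\psi\in C_c^\infty(U;\mathbb C^3)$, and by density for $\psi\in L^{q'}_{\rm curl}(O)$. For $\psi\in\mathcal H^{q'}$ this is (3.1). ∎

The differences and the derivatives of $X$ both belong to the following family of operators $L_{a,b,c}:\mathcal Y\to\mathcal Z$:

$$
\langle L_{a,b,c}w,\xi\rangle=\int_\Omega(a\nabla w+wb)\cdot\nabla\xi+\langle N(cw),\xi\rangle .
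$$

**Lemma 3.4 (maximum principle).** *Let $a\in L^\infty(\Omega)$ with $a\ge\kappa_l$, let $b\in L^q(\Omega)^3$, and let $c\in L^\infty(\Sigma\cup\Gamma)$ with $c>0$ a.e. If $w\in\mathcal Y$ and $L_{a,b,c}w\le0$, then $w\le0$.*

*Proof.* For $\delta>0$ put

$$
\zeta=\log(1+w^+/\delta),\qquad \xi=1-e^{-\zeta}=\frac{w^+}{w^++\delta}.
$$

Both functions lie in $\mathcal Y$, and $0\le\xi\le1$. Since $w^+=\delta(e^\zeta-1)$, we have

$$
\nabla w\cdot\nabla\xi=\delta|\nabla\zeta|^2,\qquad
w\nabla\xi=\delta\xi\nabla\zeta,\qquad
w\xi=\delta(e^\zeta-2+e^{-\zeta})\ge\delta\zeta^2 .
$$

By Lemma B.1, $\xi-1\le G\xi\le\xi$ on $\Sigma$. Where $w>0$ this gives $wG\xi\ge w(\xi-1)\ge-\delta$. Where $w\le0$ we have $\xi=0$, and so $wG\xi\ge0$. The symmetry of $G$ now yields

$$
\int_\Sigma G(cw)\,\xi=\int_\Sigma cw\,G\xi\ge-\delta\int_\Sigma c .
$$

Dividing $\langle L_{a,b,c}w,\xi\rangle\le0$ by $\delta$, we find

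$$
\kappa_l\int_\Omega|\nabla\zeta|^2+\int_\Gamma\varepsilon c\,\zeta^2\le\|b\|_{L^2(\Omega)}\|\nabla\zeta\|_{L^2(\Omega)}+\int_\Sigma c .
$$

As $\varepsilon c>0$ on $\Gamma$, the left side is the square of an equivalent norm on $H^1(\Omega)$. Hence $\zeta$ stays bounded in $H^1(\Omega)$ as $\delta\downarrow0$. But $\zeta\uparrow\infty$ on $\{w>0\}$, so this set is null. ∎

**Lemma 3.5.** *For $0\le f\in L^{q/2}(\Omega)$, the equation $X(y)=f+g_0$ has exactly one solution $y\in\mathcal Y$. It satisfies $y\ge\theta$ and depends continuously on $f$.*

*Proof. Uniqueness and lower bound.* Let $y_1,y_2\in\mathcal Y$ and $w=y_1-y_2$. Then $X(y_1)-X(y_2)=L_{a,b,c}w$ with

$$
a=\kappa(\cdot,y_1),\qquad
b=\frac{\kappa(\cdot,y_1)-\kappa(\cdot,y_2)}{w}\nabla y_2,\qquad
c=\sigma\frac{|y_1|^3y_1-|y_2|^3y_2}{w},
$$

where we set $b=0$ and $c=1$ on $\{w=0\}$. These coefficients are admissible in Lemma 3.4. Hence $X(y_1)\le X(y_2)$ implies $y_1\le y_2$, which gives uniqueness. Since $G1=0$, we have $X(\theta)\le g_0\le f+g_0$, which gives the lower bound.

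*Existence.* Define $B_a$ by $\langle B_aw,\xi\rangle=\int_\Omega a\nabla w\cdot\nabla\xi+w\xi$. For $v\in C(\overline\Omega)$, Proposition A.1(2) shows that $B_{\kappa(\cdot,v)}:\mathcal Y\to\mathcal Z$ is an isomorphism. By (A3) it depends continuously on $v$ in the operator norm. Thus

$$
T(v,f)=B_{\kappa(\cdot,v)}^{-1}\big(v-\sigma N(|v|^3v)+f+g_0\big)
$$

is a continuous map $C(\overline\Omega)\times L^{q/2}(\Omega)\to\mathcal Y$. The fixed points of $T(\cdot,f)$ are the solutions we seek. Proposition A.1(1) and (2.2) give

$$
\|T(v,f)\|_{C^\alpha(\overline\Omega)}\le C\big(1+\|f\|_{L^{q/2}(\Omega)}+\|v\|_{L^2(\Omega)}+\|v^4\|_{L^{5/2}(\Sigma\cup\Gamma)}\big),\tag{3.4}
$$

with $C$ and $\alpha>0$ independent of $v$ and $f$. In particular, $T(\cdot,f)$ is compact on $C(\overline\Omega)$. By Schaefer's theorem [GT01, Theorem 11.3], it suffices to bound all solutions of $y=tT(y,f)$ with $0\le t\le1$.

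Test this equation with $Y=|y|^3y$, and put $Z=|y|^{5/2}$. We have

$$
\nabla y\cdot\nabla Y=\tfrac{16}{25}|\nabla Z|^2,\qquad yY=Z^2,\qquad Y^2\ge Z^2-1,\qquad\int_\Sigma Y\,GY\ge0,
$$

the last by Lemma B.1. Therefore

$$
\tfrac{16}{25}\kappa_l\int_\Omega|\nabla Z|^2+(1-t)\int_\Omega Z^2+t\sigma\varepsilon_l\int_\Gamma Z^2
\le C+\|f\|_{L^{3/2}(\Omega)}\|Y\|_{L^3(\Omega)}+C\|Y\|_{L^1(\Gamma)} .
$$

One of $t$ and $1-t$ is at least $1/2$, so the left side dominates a fixed positive multiple of $\|Z\|_{H^1(\Omega)}^2$. Since $|Y|=Z^{8/5}$, and $H^1(\Omega)$ maps into $L^6(\Omega)$ and $L^4(\Sigma\cup\Gamma)$,

$$
\|Y\|_{L^3(\Omega)}+\|Y\|_{L^{5/2}(\Sigma\cup\Gamma)}\le C\|Z\|_{H^1(\Omega)}^{8/5}.
$$

As $8/5<2$, this bounds $Z$ in $H^1(\Omega)$, and with it the right side of (3.4) for $v=y$. So $y$ is bounded in $C^\alpha(\overline\Omega)$, uniformly for $t\in[0,1]$ and for $f$ in bounded sets.

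*Continuity.* Let $f_k\to f$, with solutions $y_k$. By the bound just proved, every subsequence has a further subsequence converging uniformly to some $\bar y$. Along it, $y_k=T(y_k,f_k)\to T(\bar y,f)$ in $\mathcal Y$. Hence $\bar y$ is the unique solution for $f$, and the whole sequence converges to it in $\mathcal Y$. ∎

Theorem 3.2 follows from Lemma 3.3 and from Lemma 3.5 with $f=\frac r2|\operatorname{curl}H|^2$. Let $H_j$ be the solution of (3.1) for $j_g=v_j$. By linearity, $H=\sum_ju_jH_j$, so we also obtain the following.

**Corollary 3.6.** *Under (A1)–(A3), the control-to-state operator $\mathcal S=(\mathcal S_1,\mathcal S_2):\mathbb R^n\to\mathcal H^q\times\mathcal Y$, $u\mapsto(H,y)$, is continuous, and $\mathcal S_1$ is linear.*

## 4. Linearized equation

Assume (A4) as well. By (A3), $\partial_y\kappa$ is bounded on bounded temperature ranges. Dominated convergence shows that $X$ has the Gâteaux derivative

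$$
X'(y)=L_{a,b,c},\qquad a=\kappa(\cdot,y),\quad b=\partial_y\kappa(\cdot,y)\nabla y,\quad c=4\sigma|y|^3 .\tag{4.1}
$$

The map $y\mapsto(a,b,c)$ is continuous from $\mathcal Y$ into $L^\infty\times L^q\times L^\infty$; for $b$ this is again dominated convergence. Since $\mathcal Y\hookrightarrow C(\overline\Omega)$, the derivative is continuous in the operator norm. Hence $X$ is of class $C^1$.

**Theorem 4.1.** *Assume (A1)–(A4), and let $y^*=\mathcal S_2(u^*)$ for some $u^*\in\mathbb R^n$. Then $X'(y^*):\mathcal Y\to\mathcal Z$ is an isomorphism.*

*Proof.* The difference $X'(y^*)-B_{\kappa(\cdot,y^*)}$ contains no derivative of its argument and is bounded from $C(\overline\Omega)$ to $\mathcal Z$. It is therefore compact on $\mathcal Y$, and $X'(y^*)$ is a Fredholm operator of index zero. In (4.1) we have $c\ge4\sigma\theta^3>0$. If $X'(y^*)w=0$, then Lemma 3.4 applied to $\pm w$ gives $w=0$. ∎

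**Theorem 4.2.** *Under (A1)–(A4), the operator $\mathcal S$ is of class $C^1$. With $(H^*,y^*)=\mathcal S(u^*)$ and $k_j=r\operatorname{Re}\big(\operatorname{curl}H^*\cdot\operatorname{curl}\overline{H_j}\big)$, its derivative is given by*

$$
\mathcal S_1'(u^*)h=\sum_jh_jH_j,\qquad X'(y^*)\,\mathcal S_2'(u^*)h=\sum_jh_jk_j .\tag{4.2}
$$

*Proof.* The right side of (3.2) is a quadratic polynomial in $u$ with values in $\mathcal Z$, and its partial derivatives at $u^*$ are the $k_j$. By Theorem 4.1, $X$ has a $C^1$ local inverse near $y^*$. By uniqueness, $\mathcal S_2$ coincides near $u^*$ with the composition of these two maps. ∎

## 5. Optimal control problem

Let $\hat J(u)$ be the objective of (P), evaluated at $(H,y)=\mathcal S(u)$. A control $u\in\mathcal U_{ad}$ is *feasible* if $y_a\le\mathcal S_2(u)\le y_b$. It is a *local solution* if it also minimizes $\hat J$ among the feasible controls in some neighborhood.

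**Theorem 5.1.** *Assume (A1)–(A3). If there is a feasible control, then (P) has a solution.*

*Proof.* By Corollary 3.6, the feasible set is compact and $\hat J$ is continuous. ∎

**Definition 5.2.** A control $u^*\in\mathcal U_{ad}$ satisfies the *linearized Slater condition* if there are $u_0\in\mathcal U_{ad}$ and $\gamma>0$ such that

$$
y_a+\gamma\le\mathcal S_2(u^*)+\mathcal S_2'(u^*)(u_0-u^*)\le y_b-\gamma\quad\text{on }\overline\Omega .
$$

The next statement is [DKSTY11, Theorem 5.5], with the adjoint equation in the weak form (5.17) that defines it there.

**Theorem 5.3 (first order necessary optimality conditions).** *Assume (A1)–(A4). Let $u^*$ be a local solution of (P) satisfying the linearized Slater condition, and let $(H^*,y^*)=\mathcal S(u^*)$. Then there are regular Borel measures $\mu_a,\mu_b$ on $\overline\Omega$ and an adjoint state $p^*\in W^{1,q'}(\Omega)$, where $q'<3/2$, such that*

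$$
\begin{aligned}
&\int_\Omega\kappa(\cdot,y^*)\nabla p^*\cdot\nabla w+\int_\Omega\partial_y\kappa(\cdot,y^*)(\nabla y^*\cdot\nabla p^*)\,w
+4\int_\Sigma\sigma|y^*|^3(Gp^*)\,w+4\int_\Gamma\varepsilon\sigma|y^*|^3p^*w\\
&\qquad=\int_\Omega(\nabla y^*-z)\cdot\nabla w+\int_{\overline\Omega}w\,d(\mu_b-\mu_a)\qquad\forall w\in W^{1,q}(\Omega),
\end{aligned}\tag{5.1}
$$

$$
\mu_a,\mu_b\ge0,\qquad\int_{\overline\Omega}(y_a-y^*)\,d\mu_a=\int_{\overline\Omega}(y^*-y_b)\,d\mu_b=0,\tag{5.2}
$$

$$
u^*=\mathbb P_{[u_a,u_b]^n}\Big(-\frac1\beta(v^*+\rho h^*)\Big).\tag{5.3}
$$

*Here $\mathbb P$ is the Euclidean projection, and*

$$
v_j^*=\int_\Omega p^*\,r\operatorname{Re}\big(\operatorname{curl}H^*\cdot\operatorname{curl}\overline{H_j}\big),\qquad
h_j^*=\int_O\operatorname{Re}\big((H^*-H_d)\cdot\overline{H_j}\big).
$$

*Proof.* By Theorem 4.2, the map

$$
\Phi(u)=\big(\hat J(u)-\hat J(u^*),\ y_a-\mathcal S_2(u),\ \mathcal S_2(u)-y_b\big)\in\mathbb R\times C(\overline\Omega)^2
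$$

is differentiable, and $\Phi(u^*)\le0$. Put $\Psi(u)=\Phi(u^*)+\Phi'(u^*)(u-u^*)$. Let $\mathcal N$ be the open convex cone of triples whose components are strictly negative everywhere.

Suppose that $\Psi(u)\in\mathcal N$ for some $u\in\mathcal U_{ad}$. Then

$$
\Phi(u^*+t(u-u^*))=(1-t)\Phi(u^*)+t\Psi(u)+o(t)\in\mathcal N
$$

for small $t>0$, contrary to local optimality. So the convex set $\Psi(\mathcal U_{ad})$ misses $\mathcal N$. The Hahn–Banach and Riesz theorems give a nonzero triple $(\lambda,\mu_a,\mu_b)\ge0$ whose pairing with $\Psi(u)$ is nonnegative for all $u\in\mathcal U_{ad}$.

At $u=u^*$ this pairing is the sum of the two nonpositive integrals in (5.2), so both vanish. If $\lambda=0$, the pairing would be negative at the Slater point $u_0$. We may therefore normalize $\lambda=1$.

Let $\ell(w)$ be the right side of (5.1), so that $\ell\in\mathcal Y^*$. The separation inequality becomes

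$$
\ell\big(\mathcal S_2'(u^*)(u-u^*)\big)+(\rho h^*+\beta u^*)\cdot(u-u^*)\ge0\qquad\forall u\in\mathcal U_{ad}.
$$

By Theorem 4.1 and reflexivity, there is a unique $p^*\in W^{1,q'}(\Omega)$ with $\langle X'(y^*)w,p^*\rangle=\ell(w)$ for all $w\in\mathcal Y$. Since $G$ is symmetric, this is (5.1). By (4.2), $\ell(\mathcal S_2'(u^*)h)=\sum_jh_j\langle k_j,p^*\rangle=v^*\cdot h$. Hence

$$
(v^*+\rho h^*+\beta u^*)\cdot(u-u^*)\ge0\qquad\forall u\in\mathcal U_{ad},
$$

which is (5.3). ∎

## Appendix A. Tools from linear elliptic theory

The following estimates are known. We record them in a form in which the exponent does not depend on the coefficient.

Let $D\subset\mathbb R^3$ be a bounded Lipschitz domain, and let $\Lambda$ be a union of components of $\partial D$, possibly empty. A subscript $\Lambda$ indicates zero trace on $\Lambda$.

**Proposition A.1.** *Let $a$ be measurable with $0<a_l\le a\le a_u$. Let $3<s\le6$ and $F\in W^{1,s'}(D)^*$, and let $\phi\in H^1_\Lambda(D)$ solve*

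$$
\int_Da\nabla\phi\cdot\nabla\xi+\phi\xi=\langle F,\xi\rangle\qquad\forall\xi\in H^1_\Lambda(D).\tag{A.1}
$$

1. *If $\Lambda=\emptyset$, then $\|\phi\|_{C^\alpha(\overline D)}\le C\|F\|$, where $C$ and $\alpha>0$ depend only on $D,s,a_l,a_u$.*
2. *There is $q_D\in(3,6]$, depending only on $D$, with the following property. If $s\le q_D$ and $a$ is uniformly continuous on each component of $D\setminus S$, where $S\subset D$ is a compact $C^1$ surface without boundary (possibly empty), then $\phi\in W^{1,s}(D)$.*

Since $H^1(D)\subset L^6(D)$, part (2) also holds without the term $\phi\xi$. It applies to complex data by taking real and imaginary parts. For $\Lambda=\emptyset$, it shows that $B_a:W^{1,s}(D)\to W^{1,s'}(D)^*$ is bijective, hence an isomorphism.

*Proof.* Part (1) is the De Giorgi–Nash estimate [GT01, Theorem 8.24], carried to the boundary by reflection [Nit11, Proposition 3.6].

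For part (2), we use that $-\operatorname{div}a\nabla+1:W^{1,s}_\Lambda(D)\to W^{1,s'}_\Lambda(D)^*$ is an isomorphism in each of the following cases.

- (a) The coefficient is constant, $\Lambda$ is $\partial D$ or $\emptyset$, and $2\le s\le q_D$ for some $q_D>3$ [JK95, FMM98, Zan00].
- (b) The domain is a ball, $\Lambda$ is its boundary, $a$ is uniformly continuous on both sides of the boundary of a compactly contained $C^1$ domain, and $1<s<\infty$ [ERS07, Theorem 1.1].

Let $\eta$ be a smooth cutoff near a point $x_0\in\overline D$. Then $\eta\phi$ solves an equation of the form (A.1) with right side

$$
\xi\mapsto\langle F,\eta\xi\rangle+\int_Da\,(\phi\nabla\xi-\xi\nabla\phi)\cdot\nabla\eta .
$$

This functional is bounded on $W^{1,s'}(D)$, because $\phi\in L^6$ and $W^{1,s'}\subset L^2$. We may alter $a$ outside the support of $\eta$, which we choose small.

If $x_0\in D$, we can thus arrange the situation of (b). If $x_0\in\partial D$, the boundary condition for $\eta\phi$ is purely Dirichlet or purely Neumann, and we can make $a$ uniformly as close to the constant $a(x_0)$ as we wish. The operator is then invertible by (a) and a Neumann series. In both cases, uniqueness in $H^1$ gives $\eta\phi\in W^{1,s}$. A partition of unity completes the proof. ∎

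## Appendix B. Properties of the radiation operator

For distinct $x,x'\in\Sigma$, the view factor is

$$
k(x,x')=\frac{\big(n(x)\cdot(x'-x)\big)\big(n(x')\cdot(x-x')\big)}{\pi|x-x'|^4}
$$

if the open segment from $x$ to $x'$ lies in $\Omega_0$, and it is zero otherwise. Let $K$ be the integral operator on $\Sigma$ with kernel $k$. The radiation operator is

$$
G=(I-K)\big(I-(1-\varepsilon)K\big)^{-1}\varepsilon .
$$

The facts below go back to [Tii97, LT01]. We include their short proof.

**Lemma B.1.** *The operator $G$ is well defined, symmetric, and bounded on $L^p(\Sigma)$ for $1\le p\le\infty$. Moreover,*

$$
G1=0,\qquad\int_\Sigma v\,Gv\ge0\ \text{ for }v\in L^2(\Sigma),\qquad \xi-1\le G\xi\le\xi\ \text{ if }0\le\xi\le1 .
$$

*Proof.* The kernel $k$ is symmetric and nonnegative. Fix $x\in\Sigma$. The map $x'\mapsto e=(x'-x)/|x'-x|$ is injective on the points visible from $x$. Its image is the inward hemisphere up to a null set, because every inward ray has a first exit point. Its Jacobian is $|n(x')\cdot e|/|x'-x|^2$. The area formula gives

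$$
(K1)(x)=\frac1\pi\int_{\rm hemisphere}|n(x)\cdot e|\,de=1 .
$$

By Schur's test, $K$ has norm at most one on each $L^p$, so the inverse in the definition of $G$ is a convergent Neumann series. Writing $I-K=\big(I-(1-\varepsilon)K\big)-\varepsilon K$, we obtain

$$
P:=I-G=(1-\varepsilon)+\sum_{\nu\ge0}\varepsilon K\big((1-\varepsilon)K\big)^\nu\varepsilon .
$$

Every term is symmetric and preserves positivity. From $\big(I-(1-\varepsilon)K\big)1=\varepsilon$ we get $G1=(I-K)1=0$, that is, $P1=1$. Thus $0\le\xi\le1$ implies $0\le P\xi\le1$, which is the last assertion. Finally, $P$ is a contraction on $L^\infty$, by symmetry on $L^1$, and by interpolation on $L^2$. Hence $\int_\Sigma v\,Gv\ge0$. ∎
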